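# A Faithful Shape Representation for Gaussian Mixtures with Enough Generic Means, and When It Is Stable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distribution of the distance between two independent samples has been proposed as a lossless representation of the shape of a Gaussian mixture, in the plane and, for identity covariances, in $\mathbb R^d$. We treat arbitrary covariances in every dimension $d\ge2$. Let $n_d=\lceil (d+3)(d^2+3d-2)/8\rceil$. We show that a mixture of $n\ge n_d$ Gaussians with generic means is determined by this distribution, up to a rigid transformation, among all finite Gaussian mixtures. Nothing is assumed about its weights or covariances, and the planar bound $n_2=5$ is optimal. We then ask when the shape is Lipschitz stable among all $n$-component mixtures. For generic means and identity covariances, this happens exactly when $n\ge\max(n_d,6)$. For generic means and all covariances at once, it happens exactly when $d=2$, $n\ge6$ or $d=3$, $n\ge12$.

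***Index Terms***: Shape, invariant statistics, Gaussian mixtures, stability, polynomial interpolation.

## 1. INTRODUCTION

An object is often described by unlabeled landmarks, each measured with its own error. A Gaussian mixture is a natural model for such data, and recognizing the object means comparing mixtures up to a rigid transformation. The distribution of the distance between two independent samples allows a comparison without alignment or labeling. One would like it to be *faithful*, so that different shapes give different distributions. One would also like it to be *stable*, so that the difference can be detected from a reasonable number of samples.

Boutin and Kemper [1] proved faithfulness for generic point-sets. Boutin and Comer [2] stated it for planar Gaussian mixtures with generic means and arbitrary weights and covariances, when both mixtures have $n$ components. The planar problem is also treated in [3]. Boutin, King and Walther [4] proved faithfulness in $\mathbb R^d$ for $n\ge d+2$ generic means when every covariance is the identity.

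In this paper, we extend the theorem of [2] to every dimension, for $n\ge n_d$ (Theorem 3). As in [2], only the means are generic. This matters because equal, spherical and singular covariances are common in models, and none of them is generic. The second mixture is arbitrary, and so is its number of components. Some bound on $n$ is needed: the statement in [2] has none, and it fails for $n=2,3,4$ (Proposition 2). We then find the exact number of components needed for stability at identity covariances, and decide when stability holds for all covariances (Theorem 4). For $d\ge3$, we do not claim that $n_d$ is optimal for faithfulness alone.

## 2. THE DETERMINISTIC INGREDIENTS

Throughout, $d\ge2$, $N=\binom{d+1}2$, $D=\binom{d+2}2$, and
$$\nu_d=\frac1d\binom{D-1}{2}=\frac{(d+3)(d^2+3d-2)}8,\qquad n_d=\lceil\nu_d\rceil .$$
Thus $n_2,n_3,n_4,n_5=5,12,23,38$, and the same formula gives $n_1=1$. Since $D-2\ge2d$,
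$$n_d\ge D-1=N+d.\tag{1}$$
A statement holds for *generic* points $\mu_1,\dots,\mu_n$ if it holds outside the zero set of a nonzero polynomial depending only on $d$ and $n$. We write $u_{ij}=\mu_i-\mu_j$. Rigid transformations include reflections.

**Theorem 1** [1, Theorem 2.6]. *Let $n\ge d+2$ and let $\mu_1,\dots,\mu_n\in\mathbb R^d$ be generic. Any $n$ points of $\mathbb R^d$ with the same multiset of pairwise distances are obtained from them by a rigid transformation and a relabeling.*

We need a version in which the multiplicities and the number of points are unknown. See [5] for related results.

**Lemma 1.** *Let $n\ge d+2$ and let $\mu_1,\dots,\mu_n$ be generic. Any finite set $P\subset\mathbb R^d$ with the same set of nonzero distances is congruent to $\{\mu_1,\dots,\mu_n\}$.*

*Proof.* Fewer than $D$ distinct polynomials $\|u_{ij}\|^2$, $i<j$, are always algebraically independent. Indeed, their graph has a vertex of degree between $1$ and $d$, and the edge directions at that vertex are generically independent. Removing that vertex and using induction shows that the gradients are independent.

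The Cayley–Menger determinant of $d+2$ points is a polynomial in their $D$ squared distances. It vanishes for points of $\mathbb R^d$, but not when all its variables equal $1$. Hence substituting polynomials $\|u_{ij}\|^2$ for its variables, with at least one repetition, gives a nonzero polynomial in $\mu$. Generic points avoid the zeros of these finitely many polynomials, and have distinct distances.

The set $P$ therefore has at least $n$ points, and no $d+2$ of them repeat a distance. Since $d+2\ge4$, no distance of $P$ is repeated. So $|P|=n$, and Theorem 1 applies. ∎

**Lemma 2.** *Let $n\ge\max(n_d,6)$ and let $\mu_1,\dots,\mu_n$ be generic. If $\tau_i\in\mathbb R$ and $v_i\in\mathbb R^d$ satisfy*
$$\tau_i+\tau_j+2u_{ij}\cdot(v_i-v_j)=0\quad\text{for all } i\ne j,\tag{2}$$
*then every $\tau_i$ is zero.*

*Proof.* Let $w,w'$ be affine dependencies of the points, so that $\sum w_i=0$ and $\sum w_i\mu_i=0$, and likewise for $w'$. Multiplying the left side of (2) by $w_iw'_j$ and summing over all $i,j$ gives zero identically. Only the terms $i=j$ survive, so $\sum\tau_iw_iw_i'=0$.

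It suffices that the vectors $(w_iw'_i)_i$ span $\mathbb R^n$. This is a Zariski open condition on affinely spanning point-sets. It holds if each $i$ is the only common index in the supports of two dependencies. For $n\ge2d+3$, use two sets of $d+2$ points meeting only in $\mu_i$. By (1), the only remaining case is $(d,n)=(2,6)$. There, take the six intersection points of four general lines, and use the collinear triples. ∎

The number $n_d$ comes from an interpolation problem. Write $\theta^{(k)}$ for the part of degree $k$ of a polynomial vector field $\theta$ on $\mathbb C^d$, and let
$$W_d=\{\theta:\ \deg\theta\le3,\ \ x\cdot\theta^{(3)}=0,\ \ \operatorname{div}\theta=0\}.$$

**Proposition 1.** *No nonzero field in $W_d$ vanishes at $n_d$ generic points.*

We prove this in Section 3. The following consequence will recover the covariances.

**Theorem 2.** *For generic $\mu_1,\dots,\mu_n\in\mathbb R^d$, the system*
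$$\operatorname{tr}B_i=0,\qquad u_{ij}^T(B_i+B_j)u_{ij}=0\qquad\text{for all }i,j\tag{3}$$
*in symmetric matrices $B_1,\dots,B_n$ has only the zero solution if and only if $n\ge n_d$.*

*Proof.* If $n<D-1$, then $n<n_d$ and $n(N-1)>\binom n2$, so there is a nonzero solution. Assume $n\ge D-1$. The space $H$ of harmonic polynomials of degree at most two has dimension $D-1$, so the evaluations at the $\mu_i$ span $H^*$.

Put $q_i(y)=(y-\mu_i)^TB_i(y-\mu_i)$. Solutions of (3) correspond to families $q_i\in H$ with $\nabla q_i(\mu_i)=0$ and $q_i(\mu_j)=-q_j(\mu_i)$ for all $i,j$. If $\sum c_ih(\mu_i)=0$ for every $h\in H$, then $\sum c_iq_i$ vanishes at every $\mu_j$, and hence is zero. So sending the evaluation at $\mu_i$ to $q_i$ defines a skew linear map $H^*\to H$. That is, $q_i=\omega(\mu_i,\cdot)$ for a unique $\omega(x,y)\in\Lambda^2H$.

Define $\theta_\omega(x)=\nabla_y\omega(x,y)|_{y=x}$. We have identified the solutions of (3) with
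$$\{\omega\in\Lambda^2H:\ \theta_\omega(\mu_i)=0\text{ for all }i\}.$$
Since $\dim\Lambda^2H=d\nu_d$, this space is nonzero when $n<n_d$.

The field $\theta_\omega$ is a sum of fields $f\nabla g-g\nabla f$ with $f,g\in H$, so it lies in $W_d$. If $n\ge n_d$, Proposition 1 gives $\theta_\omega=0$. On any line, skew symmetry gives
$$\omega(x+su,x+s'u)=(s'-s)\big(c_0+c_1(s+s')+c_2ss'\big).$$
Then $c_0+2c_1s+c_2s^2=u\cdot\theta_\omega(x+su)=0$ for all $s$. Hence $\omega=0$. ∎

## 3. VECTOR FIELDS VANISHING AT GENERIC POINTS

In this section we work over $\mathbb C$; the conclusion then holds for generic real points too. We move points into a hyperplane, as in Hirschowitz's Horace method [6]. We also use Terracini's idea that a failure of interpolation forces degenerate zeros (see [7]).

Let $U$ be the space of divergence-free fields of degree at most two. Let $T$ be the space of homogeneous cubic fields in $W_d$. Then $W_d=U\oplus T$ and $\dim U=dD-d-1$.

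The homogeneous cubic fields with $x\cdot\theta=0$ form a space of dimension $d\binom{d+2}3-\binom{d+3}4=\binom N2$. For each harmonic quadratic form $h$, this space contains $(x\cdot x)\nabla h-2hx$, whose divergence is $-2dh$. Hence $\dim T\le\binom N2-(N-1)=(d-1)\nu_{d-1}$, and
$$\dim W_d\le\dim U+(d-1)\nu_{d-1}=d\nu_d.\tag{4}$$

Put $\epsilon_d=n_d-\nu_d$. It is $0$ for odd $d$, and $0,\frac14,\frac12,\frac34$ for $d\equiv2,4,6,0\pmod 8$ respectively. Set
$$m=n_d-n_{d-1}=\frac{3d^2+9d+2}8+\epsilon_d-\epsilon_{d-1},\tag{5}$$
$$c=\dim U-md-n_{d-1}=(d-1)\epsilon_{d-1}-d\epsilon_d.\tag{6}$$

For a space $E$ of fields and a list $Y$ of points, $E(Y)$ denotes the subspace vanishing on $Y$. The next lemma adapts the stationarity lemma of Blomenhofer and Casarotti [8], which builds on arguments of Ådlandsvik and Nenashev.

**Lemma 3.** *Let $E$ be a finite-dimensional space of polynomial fields, invariant under rigid transformations. For generic points, the numbers*
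$$s_k=\dim E(p_1,\dots,p_{k-1})-\dim E(p_1,\dots,p_k)$$
*are nonincreasing, and $s_{k+1}=s_k$ only if $s_k\in\{0,d\}$. Consequently, for a generic list $Y$ of $m$ points:*

1. *if $E(Y)\neq0$, then $\dim E\ge(m+1)d-\binom d2$;*
2. *$\dim E(Y)\le\max\{\dim E-md,\binom{d-1}2\}$.*

*Proof.* By translation invariance, $s_k$ is the generic dimension of
$$F(p_1,\dots,p_{k-1})=\{\theta(0):\theta\in E(p_1,\dots,p_{k-1})\}\subset\mathbb C^d.$$
These spaces shrink as points are added. If $s_{k+1}=s_k$, then generically
$$F(p_1,\dots,p_{k-1})=F(p_1,\dots,p_k)=F(p_2,\dots,p_k).$$
Replacing the points one at a time shows that this subspace is generically constant. It is therefore invariant under $O(d)$, so it is $0$ or $\mathbb C^d$.

Both consequences follow because $\dim E=\sum_ks_k$, $\dim E(Y)=\sum_{k>m}s_k$, and each of the values $1,\dots,d-1$ occurs at most once. ∎

The rounding in (6) can leave $c$ conditions missing from an induction on $d$. Degenerate zeros will supply them. Write $J\eta$ for the Jacobian matrix of $\eta$.

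**Lemma 4.** *For a generic list $Y$ of $m$ points:*

1. *the map $\eta\mapsto x\cdot\eta^{(2)}$ is injective on $U(Y)$;*
2. *the cone $Z(Y)=\{\eta\in U(Y):\det J\eta(y)=0\text{ for all }y\in Y\}$ has dimension at most $n_{d-1}$.*

*Proof of 1.* The fields of degree at most two with $x\cdot\eta^{(2)}=0$ form a space of dimension $2dD/3$. The divergences of its members $x$ and $(x\cdot x)a-(a\cdot x)x$, $a\in\mathbb C^d$, span the affine functions. So $E=\{\eta\in U:x\cdot\eta^{(2)}=0\}$ has dimension $2dD/3-d-1$. If $E(Y)\ne0$, then (5) and Lemma 3 give
$$\frac{3d^2+9d+4}8\le m+1<\frac{2d^2+9d-5}6 .$$
This says $d^2-9d+32<0$, which is impossible.

*Proof of 2.* If $c\le0$, Lemma 3 gives $\dim U(Y)\le n_{d-1}$, since $n_{d-1}\ge\binom{d-1}2$. Assume $c>0$. Then $d$ is odd, and $d\in\{5,7,9,13\}$ or $d\ge15$. Put $k=\max(c,2)$. We have $k\le3(d-1)/4$, and $k=2$ only when $d=5$.

*Reduction to one example.* For vectors $w_1,\dots,w_d$, replace the divergence in the definitions of $U$ and $Z(Y)$ by $\operatorname{div}_w\eta=\sum_a\partial_{w_a}\eta_a$. The dimension of the resulting cone is upper semicontinuous in $(Y,w)$. If the bound holds for one pair, it therefore holds for a pair in which $A=[w_1\cdots w_d]$ is invertible. The substitution $\eta\mapsto\eta\circ A$ turns $\operatorname{div}_w$ into the usual divergence and preserves degeneracy of zeros. So one pair $(Y,w)$ suffices.

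*The points.* Let $b=d-k+1$, so that $b\ge2$ and $k\le3b$. For $1\le l<k$, define
$$\pi(l)=l+k-1\ \text{ if }l\le b,\qquad\pi(l)=l-b\ \text{ if }l>b.$$
The map $\pi$ is injective, and its arrows split $\{1,\dots,d\}$ into chains. The number of pairs lying in a common chain is $\gamma=\sum_{l<k}\lceil l/b\rceil\le2(k-1)$. We claim that $\gamma\le D-d-m$. The small cases are:

| $d$ | $m$ | $k$ | $\gamma$ | $D-d-m$ |
|---|---|---|---|---|
| 5 | 15 | 2 | 1 | 1 |
| 7 | 26 | 3 | 2 | 3 |
| 9 | 40 | 6 | 6 | 6 |
| 13 | 78 | 3 | 2 | 14 |

For odd $d\ge15$, (5) gives $m\le3D/4$, and $D/4-d\ge3(d-1)/2-2\ge\gamma$. This proves the claim.

Let $X=\{x\in\{0,1\}^d:x_l\le x_{\pi(l)}\text{ for }l<k\}$. This is a product of vertex sets of simplices, one for each chain. So the $D-d-\gamma$ functions $1$, $x_a$ and $x_ax_{a'}$, with $a,a'$ in different chains, are independent on $X$. The affinely independent points
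$$y_j=\sum_{l<j}e_{\pi(l)},\qquad1\le j\le k,$$
lie in $X$. By the claim, they extend to a list $Y\subset X$ of $m$ points imposing independent conditions on polynomials of degree at most two.

*The fields.* The polynomials
$$q_a=x_a^2-x_a\quad(1\le a\le d),\qquad q_{d+l}=x_l(x_{\pi(l)}-x_l)\quad(1\le l<k)$$
vanish on $X$. At $y_j$ we have $\nabla q_a=\pm e_a$, and $\nabla q_{d+l}=0$ for $l\ge j$. For $l<j$, the gradient $\nabla q_{d+l}(y_j)$ is $e_l$ or $e_{\pi(l)}-e_l$. Since $\pi(l)<l$ or $\pi(l)\ge k$, the gradients of $q_j,\dots,q_{j+d-1}$ at $y_j$ form a basis.

For $t\in\mathbb C^k$, let $\eta^t$ have components
$$\eta^t_a=\sum_{j=1}^kt_jq_{a+j-1},\qquad1\le a\le d.$$
Suppose $t_j$ is the first nonzero entry of $t$. In the basis just found, $J\eta^t(y_j)$ is triangular with diagonal entries $t_j$, so it is invertible.

*The operator.* Take $w_1=e_{k+1}+\dots+e_d$, take $w_a=e_{a-1}$ for $2\le a\le\max(k,3)$, and let the other $w_a$ be zero. The component $\eta^t_1$ involves only $x_1,\dots,x_k$. For $2\le a\le k$, the component $\eta^t_a$ does not involve $x_{a-1}$, because any $q_{d+l}$ occurring in it has $l\le a-b\le a-2$, and $\pi(l)<l$ or $\pi(l)\ge k$. When $k=2$, the component $\eta_3^t$ involves only $x_3,x_4$. Thus $\operatorname{div}_w\eta^t=0$.

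Consider the fields of degree at most two that vanish on $Y$. Their images under $\operatorname{div}_w$ include every $\partial_{w_a}q_l$. Among these are $2x_a-1$ for $a\ne k$, and $x_k-2x_1$. They also include $x_{k+1}-2x_2$ if $k\ge3$, and $2x_2-1$ if $k=2$. These span the affine functions, so the kernel has dimension $d(D-m)-d-1=n_{d-1}+c$.

Within this kernel, the cone meets the $k$-dimensional space $\{\eta^t\}$ only at zero. Its dimension is therefore at most $n_{d-1}+c-k\le n_{d-1}$. ∎

*Proof of Proposition 1.* We use induction on $d$. The space $W_1$ consists of constants, so the statement holds for $d=1$.

*Step 1: no nonzero field in $T$ vanishes at $n_{d-1}$ generic points.* Define $T_\lambda$ like $T$, with the divergence replaced by $\sum_{a<d}\partial_a\theta_a+\lambda^2\partial_d\theta_d$. The map $\theta\mapsto(\theta_1,\dots,\theta_{d-1})|_{x_d=1}$ sends $T_0$ into $W_{d-1}$. It is injective because $x\cdot\theta=0$. By induction, there are $n_{d-1}$ points at which no nonzero member of $T_0$ vanishes. The same then holds for $T_\lambda$ with $\lambda\ne0$ small. With $L=\operatorname{diag}(1,\dots,1,\lambda)$, the map $\theta\mapsto L\theta(Lx)$ identifies $T_\lambda$ with $T$.

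*Step 2: choice of points.* Fix $Y$ as in Lemma 4. Every nonzero $\eta\in Z(Y)$ has a nonzero cubic $x\cdot\eta^{(2)}$. So, for generic $z$, the equation $z\cdot\eta^{(2)}(z)=0$ lowers the dimension of any given nonzero closed subcone of $Z(Y)$. Hence generic $z_1,\dots,z_{n_{d-1}}$ satisfy Step 1 and also
$$\eta\in Z(Y),\quad z_i\cdot\eta^{(2)}(z_i)=0\text{ for all }i\quad\Longrightarrow\quad\eta=0.\tag{7}$$

*Step 3: failure forces degenerate zeros.* Let $n=n_d$, and suppose that $W_d(p_1,\dots,p_n)\ne0$ for generic points. By (4) and Lemma 3, $s_n<d$. Near $p_n$, the values of $W_d(p_1,\dots,p_{n-1})$ form a vector bundle of rank $s_n$. Any $\theta\in W_d(p_1,\dots,p_n)$ is a section of this bundle vanishing at $p_n$, so $J\theta(p_n)$ has rank at most $s_n$. By symmetry,
$$\theta(p_i)=0,\qquad\det J\theta(p_i)=0\qquad\text{for all }i.\tag{8}$$
The projective space of $W_d$ is compact. So (8) has a nonzero solution for *every* list of $n$ points.

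*Step 4: passage to infinity.* Apply this to the list $Y,Rz_1,\dots,Rz_{n_{d-1}}$. Normalize the solutions $\theta_R$, and let $\theta\neq0$ be a subsequential limit as $R\to\infty$. From $R^{-3}\theta_R(Rz_i)=0$ we get $\theta^{(3)}(z_i)=0$. Thus $\theta^{(3)}=0$ by Step 1, and $\theta\in Z(Y)$. Since $x\cdot\theta_R^{(3)}=0$, the equations $R^{-2}z_i\cdot\theta_R(Rz_i)=0$ give $z_i\cdot\theta^{(2)}(z_i)=0$. This contradicts (7). ∎

## 4. A FAITHFUL SHAPE REPRESENTATION IN EVERY DIMENSION

Consider a Gaussian mixture
$$\rho=\sum_{i=1}^n\alpha_i\,\mathcal N(\mu_i,\Sigma_i),\qquad\alpha_i>0,\quad\sum_i\alpha_i=1,$$
with distinct components and positive semidefinite $\Sigma_i$. Its *distribution of distances* $r$ is the law of $\Delta=\|x_1-x_2\|^2$, where $x_1,x_2$ are independent with law $\rho$.

**Theorem 3.** *Let $d\ge2$ and $n\ge n_d$. There is a nonzero polynomial $f$ on $(\mathbb R^d)^n$ with the following property. Let $\rho$ be any $n$-component mixture with $f(\mu_1,\dots,\mu_n)\ne0$, and let $\bar\rho$ be any finite Gaussian mixture on $\mathbb R^d$. Then $r=\bar r$ if and only if a rigid transformation maps the weighted components of $\bar\rho$ onto those of $\rho$.*

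Thus, once there are enough generic means, no choice of weights or covariances is exceptional.

*Proof.* Only the forward implication needs proof. As in [2, 4], we use the moment generating function. With $S_{ij}=\Sigma_i+\Sigma_j$, Gaussian integration gives
$$M(t)=E\,e^{t\Delta}=\sum_{i,j}\alpha_i\alpha_jM_{ij}(t),\qquad M_{ij}(t)=\frac{e^{R_{ij}(t)}}{\sqrt{\det(I-2tS_{ij})}},$$
$$R_{ij}(t)=t\,u_{ij}^T(I-2tS_{ij})^{-1}u_{ij}=t\|u_{ij}\|^2+2t^2u_{ij}^TS_{ij}u_{ij}+\cdots.\tag{9}$$
We separate the terms using a classical fact:

$(*)$ *If $R_1,\dots,R_k$ are distinct rational functions vanishing at $0$, then $e^{R_1},\dots,e^{R_k}$ are linearly independent over the algebraic functions.*

To see this, take a shortest relation $\sum A_le^{R_l}=0$, divide by its first term and differentiate. By minimality, each $(A_l/A_1)e^{R_l-R_1}$ is constant. But the exponential of a nonconstant rational function has an essential singularity on the Riemann sphere, so it is not algebraic.

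Group the terms of $M$ and $\bar M$ by their exponents. Every grouped coefficient is positive at $t=0$. So, by $(*)$, the two mixtures have the same exponents and the same grouped coefficients. By (9), their means have the same set of distances. By Lemma 1, after a rigid transformation, the set of means of $\bar\rho$ is $\{\mu_1,\dots,\mu_n\}$.

Let $\bar\Sigma_i,\bar\Sigma_j$ be the covariances of any components of $\bar\rho$ located at $\mu_i,\mu_j$, with $i\ne j$. The distances between the means are distinct, so the exponent of this pair is $R_{ij}$. Hence
$$u_{ij}^T(\bar\Sigma_i+\bar\Sigma_j)u_{ij}=u_{ij}^T(\Sigma_i+\Sigma_j)u_{ij}.\tag{10}$$
Two covariances located at $\mu_i$ therefore agree, as quadratic forms, on $n-1\ge N$ generic vectors. They are equal, so $\bar\rho$ has exactly one component at each mean.

For $i\neq j$, compare the coefficients of $e^{R_{ij}}$ to first order at $t=0$. This gives $\bar\alpha_i\bar\alpha_j=\alpha_i\alpha_j$ and $\operatorname{tr}\bar S_{ij}=\operatorname{tr}S_{ij}$. Since $n\ge3$, we get $\bar\alpha_i=\alpha_i$ and $\operatorname{tr}\bar\Sigma_i=\operatorname{tr}\Sigma_i$. Together with (10), this says that $B_i=\bar\Sigma_i-\Sigma_i$ solves (3). By Theorem 2, every $B_i$ is zero.

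We used finitely many generic conditions, all on the means of $\rho$. Take $f$ to be the product of the corresponding polynomials. ∎

The next result shows that five is the right number in the plane. It also shows that no bound linear in $d$, such as the one in [4], can hold for all covariances.

**Proposition 2.** *Suppose that $d=2$ and $2\le n\le4$, or that $d+1\le n<N$. Then any generic means carry two mixtures with positive definite covariances, the same distribution of distances and different shapes.*

*Proof.* Choose distinct weights, common to both mixtures, and covariances $I+\varepsilon B_i$ and $I-\varepsilon B_i$ with $\varepsilon>0$ small. The distributions of distances agree if, for all $i,j$, some orthogonal map fixes $u_{ij}$ and conjugates $B_i+B_j$ to its negative. A Gaussian mixture determines its weighted components [9], so a rigid transformation between the two mixtures must fix every mean. For $n\ge d+1$, the shapes therefore differ unless all $B_i$ vanish.

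For $d=2$ and $n=3,4$, take a nonzero solution of (3). Use the reflection fixing $u_{ij}$ when $i\ne j$, and a quarter turn when $i=j$.

For $d=n=2$, take a traceless $B_1=-B_2$ with $u_{12}^TB_1u_{12}\ne0$. The same orthogonal maps work. The shapes differ because a transformation fixing both means preserves $u_{12}^T\Sigma_1u_{12}$.

For $d+1\le n<N$, some nonzero polynomial $F(x_1,\dots,x_{d-1})$ of degree at most two vanishes at all the means. Let $b_i=\nabla F(\mu_i)$ and $B_i=e_db_i^T+b_ie_d^T$. The $b_i$ are not all zero, because the means span $\mathbb R^d$ affinely. Moreover,
$$(b_i+b_j)\cdot u_{ij}=2F(\mu_i)-2F(\mu_j)=0,\qquad(b_i+b_j)\cdot e_d=0.$$
Use the reflection reversing $b_i+b_j$, or the identity if this vector is zero. ∎

## 5. STABILITY AND GOODNESS OF FIT FOR DISTANCE SAMPLES

Faithfulness alone does not say how many samples are needed to tell two shapes apart. For $n$-component mixtures, let $\delta(\rho,\bar\rho)$ be the Euclidean distance between the parameter vectors $(\alpha_i,\mu_i,\Sigma_i)_i$, minimized over relabelings and rigid transformations. We use the Frobenius norm on matrices. Let $\kappa(\rho,\bar\rho)$ be the Kolmogorov–Smirnov distance between $r$ and $\bar r$. Call $\rho$ *stable* if there is a constant $C=C(\rho)$ such that
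$$\min\{1,\delta(\rho,\bar\rho)\}\le C\,\kappa(\rho,\bar\rho)$$
for every $n$-component mixture $\bar\rho$, with any weights, means and covariances.

**Theorem 4.** *Let $d,n\ge2$, let the means of $\rho$ be generic, and let its weights be arbitrary.*

*(a) If $n\ge\max(n_d,6)$ and each $\Sigma_i+\Sigma_j$, $i\neq j$, has at most one repeated eigenvalue (of any multiplicity), then $\rho$ is stable.*

*(b) If $n<\max(n_d,6)$ and every $\Sigma_i=I$, then $\rho$ is not stable.*

*(c) If $d\ge4$, then for every $n\ge2$ there are positive definite covariances for which $\rho$ is not stable.*

*In (b) and (c), there are mixtures $\rho_\varepsilon$ and a constant $c_0>0$ with $\delta(\rho,\rho_\varepsilon)\ge c_0\varepsilon$ and $\chi^2(r_\varepsilon\|r)=O(\varepsilon^4)$ as $\varepsilon\to0^+$.*

The eigenvalue condition in (a) is automatic for spherical components, and for all covariances when $d\le3$. So $\max(n_d,6)$ is the exact threshold at identity covariances. Stability holds for all covariances exactly when $d=2$, $n\ge6$ or $d=3$, $n\ge12$.

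*Proof.* Move the parameters in a direction $\xi=(\dot\alpha_i,v_i,B_i)_i$. Put $z=1/(2t)$, $G=(zI-S_{ij})^{-1}$, $B=B_i+B_j$ and $u=u_{ij}$. The derivative of $M$ is $\dot M=\sum\alpha_i\alpha_jM_{ij}h_{ij}$, where
$$h_{ij}=\frac{\dot\alpha_i}{\alpha_i}+\frac{\dot\alpha_j}{\alpha_j}+u^TG(v_i-v_j)+\frac12\operatorname{tr}(GB)+\frac12u^TGBGu.\tag{11}$$

*(a), first order.* We show that $\dot M=0$ forces $\xi$ to be an infinitesimal rigid transformation. The distances between the means are distinct, so $(*)$ gives $h_{ij}=0$ for $i\ne j$.

Expand (11) at $z=\infty$. The constant terms give $\dot\alpha_i=0$. The coefficients of $1/z$ give (2) with $\tau_i=\operatorname{tr}B_i$. By Lemma 2, $\operatorname{tr}B_i=0$ and $u_{ij}\cdot(v_i-v_j)=0$. The means span affinely, so the $v_i$ are the velocities of an infinitesimal rigid transformation. Subtract this transformation from $\xi$, which changes neither $\dot M$ nor the traces. We now have $v_i=0$ and
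$$\operatorname{tr}(GB)+u^TGBGu=0.\tag{12}$$

Let $\lambda$ be a simple eigenvalue of $S_{ij}$, with unit eigenvector $e$. If $e\cdot u\ne0$, the coefficient of $(z-\lambda)^{-2}$ in (12) gives $e^TBe=0$. If $e\cdot u=0$, the second term is regular at $\lambda$, and the residue gives $e^TBe=0$. So $\operatorname{tr}(PB)=0$ for every spectral projection $P$ of rank one. At most one other spectral projection exists, and it satisfies the same equation because $\operatorname{tr}B=0$.

Hence $\operatorname{tr}(GB)=0$. The coefficient of $z^{-2}$ at infinity in (12) now gives $u^TBu=0$. By Theorem 2, all $B_i$ vanish.

*(a), the inequality.* Suppose that $\rho$ is not stable. Then there are mixtures $\bar\rho_k$ with $\kappa_k<\min\{1,\delta_k\}/k$. Pass to a subsequence along which the weights converge. The laws $\bar r_k$ are tight. So the components with positive limiting weight have bounded covariances and bounded differences of means. After translating and passing to a further subsequence, these components converge, and the limiting mixture has distribution of distances $r$. By Theorem 3, it has $n$ components and matches $\rho$. Thus $\delta_k\to0$.

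Place each $\bar\rho_k$ in a position attaining $\delta_k$. Its parameter difference from $\rho$ is then orthogonal to the orbit of $\rho$ under rigid transformations. Divided by $\delta_k$, these differences have a subsequential limit $\xi$, a unit vector orthogonal to that orbit. For $t<0$, integration by parts gives $|\bar M_k(t)-M(t)|\le\kappa_k=o(\delta_k)$. So $\dot M=0$ in the direction $\xi$, contradicting the first-order result.

*(b).* We first find a direction with $\dot M=0$ and some $B_i\ne0$. With $\dot\alpha_i=0$, (11) becomes
$$2h_{ij}=\frac{\operatorname{tr}B+2u\cdot(v_i-v_j)}{z-2}+\frac{u^TBu}{(z-2)^2}.$$
If $n<n_d$, take $v_i=0$ and a nonzero solution of (3).

Otherwise $(d,n)=(2,5)$. Require both numerators to vanish for $i<j$, and require $\sum\alpha_i^2\operatorname{tr}B_i=0$. All $M_{ii}$ are equal, so these conditions give $\dot M=0$. They are $21$ linear equations in $25$ unknowns. The solutions with all $B_i=0$ are infinitesimal rigid transformations and have dimension three, so some solution has a nonzero $B_i$.

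Let $\rho_\varepsilon$ be obtained by adding $\varepsilon\xi$ to the parameters. Then $\delta(\rho,\rho_\varepsilon)\ge\varepsilon\max_i\|B_i\|$.

*(c).* Take $\Sigma_1=I$ and $B_1=B=\operatorname{diag}(1,1,-1,-1,0,\dots,0)$. Let all other entries of $\xi$ be zero. Then $h_{11}=0$, and it remains to choose each $\Sigma_j$, $j\ge2$, so that $h_{1j}=0$.

Write $u=u_{1j}$. The unit sphere of $u^\perp$ is connected and meets the eigenspaces of $B$ for both $1$ and $-1$. So it contains a vector $w$ with $w^TBw=-u^TBu/\|u\|^2$. The form $B$ is traceless on $L=\operatorname{span}(u,w)$, so $L$ has an orthonormal basis $e,e'$ with $e^TBe=e'^TBe'=0$.

For a unit vector $g\in L^\perp$, put $P=ee^T+gg^T$ and $S_{1j}=aP+b(I-P)$. Then
$$2h_{1j}=\frac{(a-b)\,g^TBg+2(e\cdot u)(e'\cdot u)\,e^TBe'}{(z-a)(z-b)}.$$
If some such $g$ has $g^TBg\ne0$, choose $a-b$ so that the numerator vanishes. Otherwise the form $B$ vanishes on $L^\perp$, so $BL^\perp\subset L$, with equality because $B$ has rank four. Since $B^3=B$, the form then vanishes on $L$ as well, and we take $a=b$.

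In either case, choose $a,b>3$ and set $\Sigma_j=S_{1j}-I$. Define $\rho_\varepsilon$ as in (b). It has a covariance with eigenvalue $1-\varepsilon$, while all covariance eigenvalues of $\rho$ are at least $1$. Hence $\delta(\rho,\rho_\varepsilon)\ge\varepsilon$.

*The bound on $\chi^2$.* In (b) and (c), let $p_\varepsilon$ be the density of $x_1-x_2$ under $\rho_\varepsilon$. For each of its Gaussian components $\phi_\varepsilon$, the function $\partial_\varepsilon^2\phi_\varepsilon$ is a polynomial times $\phi_\varepsilon$. So $\int(\partial^2_\varepsilon\phi_\varepsilon)^2/\phi_0$ is bounded for small $\varepsilon$, and Taylor's formula gives
$$\int\frac{(p_\varepsilon-p_0-\varepsilon\dot p)^2}{p_0}=O(\varepsilon^4).$$
Pushing forward by $x\mapsto\|x\|^2$ does not increase this quantity, since conditional expectation is a contraction in $L^2$. The image of $\dot p$ is zero, because its Laplace transform is $\dot M=0$. Hence $\chi^2(r_\varepsilon\|r)=O(\varepsilon^4)$. In particular, $\kappa(\rho,\rho_\varepsilon)=O(\varepsilon^2)$, so $\rho$ is not stable. ∎

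A goodness of fit test for distance samples was sought in [2]. Theorem 4 gives a guarantee when the distances are *independent*, for instance when they come from disjoint pairs of independent points. The mechanism behind the slow rate below, a singular Fisher information, is familiar from mixture estimation [10].

**Corollary.** *Suppose that $K$ independent distances are observed. Under the hypotheses of Theorem 4(a), the Kolmogorov–Smirnov test of $r$, at any fixed level, has power tending to one against $n$-component mixtures $\bar\rho_K$ with $\sqrt K\,\delta(\rho,\bar\rho_K)\to\infty$. For the mixtures in (b) and (c), no test distinguishes $\rho$ from $\rho_\varepsilon$ asymptotically when $\varepsilon=o(K^{-1/4})$.*

*Proof.* By [11], the empirical distribution function is within $O_P(K^{-1/2})$ of the true one, uniformly over all laws. Stability gives $\sqrt K\,\kappa(\rho,\bar\rho_K)\to\infty$, which proves the first claim. For the second, the $\chi^2$ divergence between the laws of the two samples is $(1+O(\varepsilon^4))^K-1$, which tends to zero. ∎

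## 6. CONCLUSION

With at least $n_d$ generic means, the distribution of distances determines the shape of a Gaussian mixture in $\mathbb R^d$ among all finite Gaussian mixtures, whatever its weights and covariances. In the plane, five components are needed for this, and six are needed for stability. In every dimension $d\ge3$, the number $n_d$ is the exact threshold for stability at identity covariances. For $d\ge4$, no number of components gives stability for all covariances.

One question remains open here. For $d\ge3$, we have only placed the threshold for faithfulness between $d(d+1)/2$ and $n_d$. By Theorem 4(b), any faithfulness below $n_d$ would come without Lipschitz stability at identity covariances.
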